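# A Short Proof That Collaborative Weighting Improves on Meta-analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Karimireddy and Jordan (2024) estimate a treatment effect from heterogeneous sites by adding the sites' propensity scores before inverting them. Their main theorem says that this estimator is asymptotically normal, with variance no larger than that of inverse-variance meta-analysis. Their variance comparison uses a Hessian computation and two applications of Jensen's inequality.

We prove the whole theorem by a shorter argument. We split the collaborative variance into the parts contributed by each site. One application of the Cauchy–Schwarz inequality bounds a site's precision by its part, and adding the parts finishes the comparison. The proof permits disjoint sites and needs no uniform lower bound on the propensity scores. We also give a short proof of the companion limit theorem with outcome models.

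## 1 Introduction

When several sites study the same treatment, each usually sees a different part of the population. Meta-analysis asks every site to correct its own sampling bias and then averages the answers. Guo, Karimireddy and Jordan (2024), henceforth GKJ, correct the bias jointly. Their collaborative inverse propensity score weighting estimator, CLB-IPW, only needs the sites to cover the population together. Its asymptotic variance never exceeds that of the meta-analytic estimator, Meta-IPW.

Why should the joint correction always be at least as precise? Write $v^2$ for its asymptotic variance, and $v_k^2$ for that of site $k$ working alone. With $K$ sites, the claim is $\sum_k v_k^{-2}\le v^{-2}$. GKJ derive it from the concavity of

$$
(t_1,\dots,t_K)\longmapsto \big(t_1^{-1}+\dots+t_K^{-1}\big)^{-1}. \tag{1}
$$

They compute the $K\times K$ Hessian, examine its sign with the AM–GM inequality, and apply Jensen's inequality over the treatment arms and again over the population.

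We look instead at the part $q_k$ of $v^2$ that comes from the individuals at site $k$. The comparison reduces to

$$
\frac{v^4}{v_k^2}\le q_k,\qquad \sum_{k=1}^K q_k=v^2. \tag{2}
$$

The inequality is Cauchy–Schwarz. The identity holds because each observed individual belongs to exactly one site.

This argument has three advantages. First, it uses no derivatives, concavity lemma or optimization over weights. Second, it handles both arms at once and covers sites that miss part of the population. Third, it gives a bound for each site separately, from which the case of equality can be read off. The complete proof of the main theorem consists of Appendices A.1 and A.3.

## 2 Problem Setup

We work in the sampling-selecting model of GKJ. An individual has covariates $X$, integrable potential outcomes $Y(1),Y(0)$, and a selection label

$$
S\in\big(\{1,\dots,K\}\times\{0,1\}\big)\cup\{\emptyset\}.
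$$

If $S=(k,z)$, then site $k$ records $X$, the treatment $Z=z$ and the outcome $Y=Y(z)$. If $S=\emptyset$, nothing is recorded, and we set $Z=\emptyset$ and $Y=0$. We draw $N$ independent individuals and write $\mathbb P_N$ for the average over them.

Let $\mu_z=\mathbb E[Y(z)]$ and $R_z=Y(z)-\mu_z$. The estimand is $\tau=\mu_1-\mu_0$. The site and pooled propensity scores are

$$
e^{(k,z)}=\mathbb P\big(S=(k,z)\mid X\big),\qquad
e_z=\sum_{k=1}^K e^{(k,z)}=\mathbb P(Z=z\mid X). \tag{3}
$$

We suppress their argument $X$.

**Assumption 1 (Unconfounded selection).** The pair $(Y(1),Y(0))$ is independent of $S$ given $X$.

**Assumption 2 (Joint coverage).** Almost surely, $e_1>0$ and $e_0>0$.

GKJ require the stronger bound $e_z>c>0$. They display it for the treated arm, and their estimator uses coverage in both arms.

**Example 1 (Two clinics).** Half of the population is young and half is old, and each $R_z$ is a fair random sign independent of age. Fix $h\in[0,1]$. In both arms, the first clinic has score $(1+h)/4$ for the young and $(1-h)/4$ for the old. The second clinic has these values reversed. Then $e_z=1/2$, so Assumption 2 holds even at $h=1$, when the clinics serve disjoint groups.

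### 2.1 Related Work

The theorem is due to GKJ, and their Appendix A.3 is the only earlier proof of it that we know. Its concavity claim is true, but the Hessian is tested in just one direction, which does not establish negative semidefiniteness. Our proof avoids that step. For asymptotic normality we use the standard ratio argument, as they do, without introducing a second, Horvitz–Thompson estimator.

Dividing by a sum of sampling densities is the balance heuristic of multiple importance sampling (Veach and Guibas, 1995; Veach, 1997, Chapter 9). The shortest alternative proof we know can be assembled from that literature. One introduces weights $\eta_k$ summing to one, proves the pointwise bound $1/e_z\le\sum_k\eta_k^2/e^{(k,z)}$, integrates, and minimizes over the weights. Agarwal et al. (2017) use one Cauchy–Schwarz argument for the equal-weight bound and another for the minimization. That route is already much shorter than the Hessian argument. Equation (2) also removes the weights and the minimization.

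Several papers study neighboring models. Kallus, Saito and Uehara (2021) treat fixed sample sizes, where the unnormalized pooled and precision-weighted estimators have no general ordering. Khellaf, Bellet and Josse (2025) compare pooling with meta-analysis for randomized trials under linear outcome models. Khellaf, Bellet and Josse (2026) aggregate local propensity scores through site-membership probabilities and contrast the resulting estimators with meta-analysis.

The device behind (2) is classical. It is the splitting used to deduce Minkowski's inequality from Hölder's, taken at exponent $-1$ (Hardy, Littlewood and Pólya, 1952, Chapters II and VI). Our contribution is to apply it here, where the pieces are the sites' contributions to the variance. We prove the required inequality directly.

## 3 Comparing the Weighting Estimators

As in GKJ's main theorem, the propensity scores in this section are known.

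### 3.1 The two estimators

For a weight $w$, define the Hájek mean

$$
\hat\mu(w)=\frac{\mathbb P_N[wY]}{\mathbb P_N[w]},
$$

with value zero if the denominator vanishes. Our weights are zero on unselected individuals, and the factor $1/N$ cancels. These means can therefore be computed from the recorded data.

Meta-analysis uses the site weights $w^{(k,z)}=\mathbf 1\{S=(k,z)\}/e^{(k,z)}$. Put

$$
v_k^2=\mathbb E\sum_{z=0}^1\frac{R_z^2}{e^{(k,z)}},\qquad
v_{\rm Meta}^2=\Big(\sum_{k=1}^K v_k^{-2}\Big)^{-1}. \tag{4}
$$

If either score of site $k$ vanishes with positive probability, meta-analysis cannot use that site, and we set $v_k^2=\infty$. We take $1/\infty=0$ and $1/0=\infty$. The following result of GKJ explains the benchmark (4). It is not used in proving Theorem 1.

**Proposition 1 (Meta-IPW).** Suppose Assumption 1 holds and $0<v_k^2<\infty$ for every $k$. With $\eta_k=v_{\rm Meta}^2/v_k^2$, the estimator

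$$
\hat\tau_{\rm Meta}=\sum_{k=1}^K\eta_k\big\{\hat\mu(w^{(k,1)})-\hat\mu(w^{(k,0)})\big\}
$$

satisfies $\sqrt N(\hat\tau_{\rm Meta}-\tau)\xrightarrow{d}\mathcal N(0,v_{\rm Meta}^2)$.

The collaborative estimator uses the pooled weights $w_z=\mathbf 1\{Z=z\}/e_z$:

$$
\hat\tau_{\rm CLB}=\hat\mu(w_1)-\hat\mu(w_0).
$$

This is the output of GKJ's Algorithm 1 with their vanilla weights. In each arm, the server adds the sites' numerators, adds their denominators, and divides.

**Theorem 1 (CLB-IPW).** Suppose Assumptions 1 and 2 hold and

$$
v_{\rm CLB}^2=\mathbb E\left[\frac{(Y(1)-\mu_1)^2}{\sum_k e^{(k,1)}}+\frac{(Y(0)-\mu_0)^2}{\sum_k e^{(k,0)}}\right]
$$

is finite. Then, as $N\to\infty$,

$$
\sqrt N(\hat\tau_{\rm CLB}-\tau)\xrightarrow{d}\mathcal N(0,v_{\rm CLB}^2),
\qquad\text{and}\qquad v_{\rm CLB}^2\le v_{\rm Meta}^2 .
$$

Finiteness is implicit in GKJ's statement. Under their overlap bound, it just says that the potential outcomes have second moments.

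The main text of GKJ's arXiv version prints $v_{\rm Meta}^2$ without the inner reciprocals in (4). Their appendix includes them, as inverse-variance weighting requires. Without them the comparison would be false: Example 1 with $h=0$ would give $4\le1/16$.

### 3.2 The contribution of each site

The influence function of $\hat\tau_{\rm CLB}$ is $\phi=w_1R_1-w_0R_0$, and $\mathbb E[\phi^2]=v_{\rm CLB}^2$. The part of this variance arising at site $k$ is

$$
q_k=\mathbb E\big[\phi^2\,\mathbf 1\{S\in\{(k,0),(k,1)\}\}\big]
=\mathbb E\sum_{z=0}^1\frac{R_z^2\,e^{(k,z)}}{e_z^2}.
$$

Suppose $v_{\rm CLB}^2>0$. Then (2) says that the relative efficiency $v_{\rm CLB}^2/v_k^2$ of a site is at most its share $q_k/v_{\rm CLB}^2$ of the variance. Meta-analysis adds the relative efficiencies, while the shares add to one.

When all $v_k^2$ are finite, the equality case of Cauchy–Schwarz in (6) below shows when the methods tie. They do so exactly when there are constants $\alpha_k$ such that $e^{(k,z)}=\alpha_ke_z$ almost surely on $\{R_z\ne0\}$, for all $k$ and $z$. In Example 1, $v_{\rm CLB}^2=4$ and $v_{\rm Meta}^2=4/(1-h^2)$, so the methods tie only at $h=0$.

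## 4 Adding Outcome Models

GKJ also give a limit theorem for an augmented estimator. It is separate from Theorem 1, and its proof can be shortened too.

Let $\mathbb P_{\rm t}$ denote the average over an independent public sample of $N^{(\rm t)}$ i.i.d. copies of $X$. Put $m_z=\mathbb E[Y(z)\mid X]$. Given square-integrable fitted functions $\hat m_z,\hat e_z$ of $X$, set $\hat w_z=\mathbf 1\{Z=z\}/\hat e_z$. The estimator is $\hat\tau_{\rm AIPW}=\hat\theta_1-\hat\theta_0$, where

$$
\hat\theta_z=\mathbb P_{\rm t}[\hat m_z]+\frac{\mathbb P_N[\hat w_z(Y-\hat m_z)]}{\mathbb P_N[\hat w_z]}. \tag{5}
$$

Write $\|\cdot\|$ for the population $L^2$ norm with the fitted functions held fixed.

**Theorem 2 (CLB-AIPW).** Suppose Assumption 1 holds, the potential outcomes have second moments, and for both $z$:

1. The fitted functions are independent of the two samples.
2. Both $\|\hat m_z-m_z\|$ and $\|\hat e_z-e_z\|$ are $o_P(1)$, and their product is $o_P(N^{-1/2})$.
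3. Both $e_z$ and $\hat e_z$ are at least a constant $c>0$.

If $N^{(\rm t)}/N\to\lambda\in(0,\infty)$, then

$$
\sqrt N(\hat\tau_{\rm AIPW}-\tau)\xrightarrow{d}
\mathcal N\Big(0,\ \frac{\operatorname{Var}(m_1-m_0)}{\lambda}+\mathbb E\sum_{z=0}^1\frac{(Y(z)-m_z)^2}{e_z}\Big).
$$

These conditions follow the usage in GKJ's proof. It takes $\lambda$ relative to $N$, although the statement uses the number of selected individuals. It also needs scores bounded away from zero. Its rates $N^{-\xi_m}$ and $N^{-\xi_e}$, with positive exponents and $\xi_m+\xi_e>1/2$, imply condition 2.

Our proof is the usual product-of-errors argument (Chernozhukov et al., 2018), with one shortcut. Adding a constant to $\hat m_z$ leaves (5) unchanged, so its error may be centered. Chebyshev's inequality then replaces GKJ's six-term decomposition and Bernstein bounds.

## 5 Conclusion

The advantage of CLB-IPW over Meta-IPW follows from one bound: a site's relative efficiency cannot exceed its share of the collaborative variance. Together with the standard limit for a ratio of averages, this proves GKJ's main theorem. The comparison concerns known propensity scores. It would be useful to know when a similar bound holds for IPW estimators with fitted scores.

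## A Proofs

### A.1 Preliminaries

The only limit theorems we use are the law of large numbers, the central limit theorem for i.i.d. square-integrable vectors, and Slutsky's lemma (van der Vaart, 1998, Chapter 2). A normal law with variance zero is a point mass.

**Lemma A.1.** Suppose Assumption 1 holds. Let $A_1,\dots,A_J$ be disjoint events determined by $S$, with $A_j\subseteq\{Z=z_j\}$. Suppose that $\pi_j=\mathbb P(A_j\mid X)>0$ almost surely and that $\sigma_j^2=\mathbb E[R_{z_j}^2/\pi_j]<\infty$. Put $W_j=\mathbf 1_{A_j}/\pi_j$. Then the variables $\sqrt N\{\hat\mu(W_j)-\mu_{z_j}\}$ converge jointly in law to independent $\mathcal N(0,\sigma_j^2)$ variables.

*Proof.* Let $U_j=W_jR_{z_j}$. Assumption 1 gives $\mathbb P(A_j\mid X,Y(1),Y(0))=\pi_j$, so

$$
\mathbb E[W_j]=1,\qquad \mathbb E[U_j^2]=\sigma_j^2,\qquad \mathbb E[U_j]=\mathbb E[R_{z_j}]=0 .
$$

Disjointness gives $U_jU_l=0$ for $j\ne l$. By the law of large numbers, $\mathbb P_N[W_j]\to1$. Hence, with probability tending to one,

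$$
\sqrt N\{\hat\mu(W_j)-\mu_{z_j}\}=\frac{\sqrt N\,\mathbb P_N[U_j]}{\mathbb P_N[W_j]} .
$$

By the central limit theorem, the numerators converge jointly to $\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2))$. Slutsky's lemma completes the proof. ∎

### A.2 Proof of Proposition 1

Apply Lemma A.1 to the $2K$ events $\{S=(k,z)\}$. Since $\sum_k\eta_k=1$, the limit of $\sqrt N(\hat\tau_{\rm Meta}-\tau)$ is centered normal with variance $\sum_k\eta_k^2v_k^2=v_{\rm Meta}^2$. ∎

### A.3 Proof of Theorem 1

Write $v^2=v_{\rm CLB}^2$. Lemma A.1, applied to $\{Z=1\}$ and $\{Z=0\}$, gives the centered normal limit with variance $\mathbb E[R_1^2/e_1]+\mathbb E[R_0^2/e_0]=v^2$.

The comparison is trivial if $v^2=0$, so assume $v^2>0$. Let $q_k=\mathbb E\sum_z R_z^2e^{(k,z)}/e_z^2$. By (3), $\sum_kq_k=v^2$.

If $v_k^2<\infty$, both scores of site $k$ are positive almost surely. Cauchy–Schwarz for the inner product $\langle f,g\rangle=\mathbb E\sum_z f_zg_z$ then gives

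$$
v^4=\left(\mathbb E\sum_{z=0}^1\frac{R_z}{\sqrt{e^{(k,z)}}}\cdot\frac{R_z\sqrt{e^{(k,z)}}}{e_z}\right)^{2}\le v_k^2\,q_k. \tag{6}
$$

Thus $v_k^2>0$ and $v^4/v_k^2\le q_k$. The last bound also holds if $v_k^2=\infty$. Summing over $k$ gives $v^4\sum_kv_k^{-2}\le v^2$, which is $v^2\le v_{\rm Meta}^2$. ∎

### A.4 Proof of Theorem 2

Let $P$ denote population expectation with the fitted functions held fixed. For any square-integrable function $f$ built from them, condition 1 and Chebyshev's inequality give

$$
(\mathbb P_N-P)f=O_P(N^{-1/2}\|f\|). \tag{7}
$$

The same holds for $\mathbb P_{\rm t}$ when $f$ is a function of $X$.

Fix an arm $z$ and drop its subscript. By (7) and conditions 2 and 3,

$$
\mathbb P_N[\hat w]=P[e/\hat e]+o_P(1)=1+o_P(1).
$$

We may therefore work on the event that this denominator is positive. There, (5) is unchanged when a constant is added to $\hat m$. So we may assume that $d=\hat m-m$ satisfies $Pd=0$. This centering preserves condition 1 and cannot increase $\|d\|$.

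With $\varepsilon=Y(z)-m$ and $g=(\hat w-w)\varepsilon-\hat wd$, we have

$$
\hat\theta-\mu=(\mathbb P_{\rm t}-P)m+\mathbb P_{\rm t}[d]+\frac{\mathbb P_N[w\varepsilon]+\mathbb P_N[g]}{\mathbb P_N[\hat w]}. \tag{8}
$$

Assumption 1 gives $\mathbb E[\varepsilon\mid X,S]=0$. Together with $Pd=0$, this yields

$$
|Pg|=\big|P[(1-e/\hat e)d]\big|\le c^{-1}\|\hat e-e\|\,\|d\|=o_P(N^{-1/2}).
$$

Also, $|\hat w-w|\le\min\{c^{-1},c^{-2}|\hat e-e|\}$. For every $M>0$, it follows that

$$
\|g\|\le Mc^{-2}\|\hat e-e\|+c^{-1}\big\|\varepsilon\mathbf 1\{|\varepsilon|>M\}\big\|+c^{-1}\|d\|.
$$

Letting $N\to\infty$ and then $M\to\infty$ shows that $\|g\|=o_P(1)$.

By (7), both $\mathbb P_N[g]$ and $\mathbb P_{\rm t}[d]$ are $o_P(N^{-1/2})$, while $\mathbb P_N[w\varepsilon]=O_P(N^{-1/2})$. Subtracting (8) for the two arms gives

$$
\hat\tau_{\rm AIPW}-\tau=(\mathbb P_{\rm t}-P)(m_1-m_0)+\mathbb P_N[w_1\varepsilon_1-w_0\varepsilon_0]+o_P(N^{-1/2}).
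$$

The two averages are centered and independent. The first has $N^{(\rm t)}\sim\lambda N$ summands of variance $\operatorname{Var}(m_1-m_0)$. Since $w_1w_0=0$, the second has $N$ summands of variance $\mathbb E\sum_z\varepsilon_z^2/e_z$. The central limit theorem and Slutsky's lemma give the stated limit. ∎
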